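\documentclass[notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Xt}{\widetilde{X}}

\begin{document}
\title{The query complexity of the Quantum Information Bottleneck objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a constant factor, how many queries to purifications are needed to compute the quantum information bottleneck objective. If the non-zero eigenvalues of the relevant density operators are at least $\lambda$, then error $\epsilon$ costs
$\Theta\big(1/(\lambda\sqrt{\epsilon})+\log(1/\lambda)/\epsilon\big)$
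queries, for every value of the trade-off parameter. The same formula gives the query complexity of the von Neumann entropy, for which the best earlier algorithms under this promise use $\widetilde O(1/(\lambda\epsilon))$ queries. Our lower bound shows that the complexity $O(\log^2(1/\epsilon)+1/\lambda^2)$ stated by \c{C}atl\i{} and Wiebe cannot be attained. It also gives $\Omega(D/\sqrt\epsilon)$ for the entropy of a $D$-dimensional state, which removes the logarithmic losses from the best known bound and holds even for states of constant condition number.
\end{abstract}
\maketitle

\section{Introduction}

The information bottleneck scores an encoder by how much it forgets about its input and how much it retains about a label~\cite{tishby}. Its quantum version, the QIB, applies the same score to a quantum channel~\cite{grimsmo,salek,datta}. \c{C}atl\i{} and Wiebe~\cite{catli} proposed it as a training objective for quantum neural networks. Evaluating the objective requires running the network and the circuits that prepare the data, so it is natural to ask how many runs are needed.

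Theorem~7 of~\cite{catli} states that $O(\log^2(1/\epsilon)+1/\lambda^2)$ queries suffice for error $\epsilon$ when the non-zero eigenvalues of the states involved are at least $\lambda$. The final count in that proof covers a Fourier approximation to the logarithm, but leaves out the repetitions needed to estimate the resulting traces. As we show below, no algorithm has the stated complexity.

The objective is a linear combination of von Neumann entropies, so the benchmark is the literature on entropy estimation. Under the same spectral promise, a transformation of the eigenvalues followed by amplitude estimation uses $\widetilde O(1/(\lambda\epsilon))$ queries~\cite{qpp}. Gily\'en and Li obtained $\widetilde O(D/\epsilon^{3/2})$ in dimension $D$~\cite{gilyenli}. Huang et al.~\cite{huang}, building on the multi-level method of~\cite{multilevel}, recently obtained $\widetilde O(r/\epsilon)$ for rank $r$. Since the rank can be as large as $1/\lambda$, this is again $\widetilde O(1/(\lambda\epsilon))$ in our setting.

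In the other direction, Wang~\cite[Theorem 1.2]{wang} proved the lower bound
\begin{equation}\label{eq:wang}
\Omega\left(\frac{D}{\sqrt\epsilon\log D+\epsilon\log^2D}+\frac{\log D}{\epsilon}\right)
\end{equation}
by lifting a sample lower bound to queries~\cite{lifting,twz}; see also~\cite{fanizza}. That sample bound is tight~\cite{cgw}, so lifting cannot give more. The bound~\eqref{eq:wang} also carries no spectral promise. Enforcing one by mixing with the maximally mixed state takes $\lambda$ of order $\epsilon/D$ or less, which loses the joint dependence on $\lambda$ and $\epsilon$.

We prove that the query complexity of both the QIB objective and the von Neumann entropy is
\begin{equation}\label{eq:main}
\Theta\left(\frac{1}{\lambda\sqrt\epsilon}+\frac{\log(1/\lambda)}{\epsilon}\right),
\end{equation}
with absolute constants (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This is at most $O(\log(1/\lambda)/\epsilon+1/\lambda^2)$, so the additive form proposed in~\cite{catli} does hold once its precision term is corrected. We count queries only and claim no bound on the number of other gates.

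The algorithm measures the eigenvalues of $K$ copies of the state coherently, at a query cost that grows like $\sqrt K$ in its $1/\lambda$ term. It combines the swap interaction of~\cite{lmr} with the idea of parallel amplitude estimation of Oshio, Wada and Yamamoto~\cite{oshio}. We turn it into a circuit using the adversary method for state conversion~\cite{lmrss}, in the catalytic form of Belovs and Yolcu~\cite{belovs}.

The lower bound follows observables on a register that holds the oracle in superposition, as in~\cite{ambainis,zhandry}. Our observables are functions of irreducible representations of $U(d)$ attached to the cuts of a hexagon. Their growth is controlled in the manner of multi-collision bounds~\cite{liuzhandry}. As in~\cite{wang,fanizza}, the hard spectra have matching low moments, but here two moments are enough.

Section~\ref{sec:qib} defines the objective and the access model. Section~\ref{sec:upper} gives the algorithm, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conc} lists open questions. Three technical lemmas are proved in the appendices.

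\section{Information Bottlenecks}\label{sec:qib}

Let $\rho_{XY}$ be a joint state of an input $X$ and a label $Y$, and let $\Phi$ be a channel from $X$ to $\Xt$. Let $R$ purify $\rho_X$. Applying $\Phi$ to $X$ produces states $\rho_{\Xt Y}$ and $\rho_{R\Xt}$. We write $S(\rho)=-\Tr\rho\ln\rho$.

\begin{definition}[QIB Objective Function \cite{salek,catli}]
For $\beta\in[0,1]$ the objective is $\mathcal L[\Phi]=\beta I(R;\Xt)-(1-\beta)I(\Xt;Y)$, that is,
\begin{equation}\label{eq:objective}
\mathcal L[\Phi]=\beta\big(S(\rho_R)+S(\rho_{\Xt})-S(\rho_{R\Xt})\big)-(1-\beta)\big(S(\rho_{\Xt})+S(\rho_Y)-S(\rho_{\Xt Y})\big).
\end{equation}
\end{definition}

\begin{definition}[Access Model]
We are given a unitary that prepares a purification of $\rho_{XY}$, a unitary that prepares the pure state of $RX$, and a unitary dilation of $\Phi$. A query is one use of any of these or of its inverse, possibly controlled. A state is \emph{$\lambda$-gapped} if its non-zero eigenvalues are at least $\lambda$. An instance is $\lambda$-gapped if the five states in~\eqref{eq:objective} are.
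\end{definition}

Each of the five states has a purification that can be prepared with at most two queries. Most of the paper therefore concerns a single state $\rho$ on a register $A$, given by a unitary $U$ with
\begin{equation}\label{eq:schmidt}
U\ket0=\psi=\sum_j\sqrt{p_j}\,a_j\otimes b_j,\qquad \rho=\sum_jp_j\ket{a_j}\bra{a_j},\qquad p_j\ge\lambda .
\end{equation}
After appending a qubit in state $\ket1$ to the purifying register, we may assume that $\psi$ is orthogonal to $\ket0$. The reflection
\begin{equation}\label{eq:reflection}
O_\psi=I-(\ket0-\ket\psi)(\bra0-\bra\psi)
\end{equation}
then exchanges $\ket0$ and $\psi$. It costs two queries, because one controlled query prepares $(\ket0-\psi)/\sqrt2$. Inner products are antilinear in the first argument, and all implied constants are absolute.

\section{Parallel Computation of QIB Objective}\label{sec:upper}

We first describe the algorithm in an idealized model. The model allows Hamiltonians that depend on $\psi$, and it charges for them according to the states on which they act.

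\begin{definition}[Protocol]
Let $\psi$ range over a finite set of inputs. A protocol starts in a fixed state, performs finitely many steps, and ends with a fixed two-outcome measurement. Each step is one of the following.
\begin{enumerate}
\item A unitary independent of $\psi$, at cost $0$.
\item An application of $O_\psi$, at cost $1$.
\item A \emph{pulse} $\phi(t)=e^{-itH_\psi}\phi(0)$, $0\le t\le1$, where $H_\psi=(\bra\psi\otimes I)\,\Xi\,(\ket\psi\otimes I)$ and $\Xi$ is Hermitian and independent of $\psi$. Its cost is any $c>0$ such that $\|\Xi(\psi\otimes\phi(t))\|\le c$ for all $t$ and all inputs.
\end{enumerate}
The workspace may include continuous variables, and $\Xi$ may be linear in their momenta, provided that all states are smooth and compactly supported in these variables.
\end{definition}

Such protocols are no stronger than ordinary circuits. The following lemma is an instance of the method of~\cite{lmrss,belovs}, and is proved in Appendix~\ref{app:simulate}.

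\begin{lemma}\label{lem:simulate}
For $0<\eta<1$, the outcome probabilities of a protocol of total cost $c\ge1$ can be reproduced within $\eta$ by a finite-dimensional circuit that uses $O_\psi$ at most $O(c/\eta^2)$ times.
\end{lemma}

The pulse we need couples $\rho$ to a pointer observable $G$ in each of $K$ copies. The next lemma shows that only the mean of $G$ contributes a cost linear in $K$.

\begin{lemma}\label{lem:batch}
Let $\phi=\sum_j\sqrt{p_j}\,a_j\otimes b_j\otimes v_j$, where the $v_j$ are unit vectors in a register on which $G$ acts. Then $(e^{\pm i\rho\otimes G})^{\otimes K}$ acts on $\phi^{\otimes K}$ as a pulse, and throughout this pulse
\begin{equation}\label{eq:batch}
\|\Xi(\psi\otimes\phi(t)^{\otimes K})\|^2=K\sum_jp_j\|Gv_j\|^2+K(K-1)\sum_jp_j^3\ip{v_j}{Gv_j}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Take $\Xi=\mp\sum_{l=1}^KG_l\,\mathrm{SWAP}_{0l}$, where $\mathrm{SWAP}_{0l}$ exchanges the $A$ register of $\psi$ with that of copy $l$. Since $\bra\psi\mathrm{SWAP}_{0l}\ket\psi=\rho_l$, we have $H_\psi=\mp\sum_l\rho_l\otimes G_l$. The evolution replaces $v_j$ by $e^{\pm itp_jG}v_j$, which changes neither $\|Gv_j\|$ nor $\ip{v_j}{Gv_j}$.

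Now expand the squared norm. The $K$ diagonal terms give the first sum. Each off-diagonal term contains a cyclic permutation of three $A$ registers, and so equals $\Tr(\rho\sigma^2)$ with $\sigma=\sum_jp_j\ip{v_j}{Gv_j}\ket{a_j}\bra{a_j}$. The operator $\sigma$ is diagonal because the $b_j$ are orthonormal.
\end{proof}

Next we recover the logarithm of an eigenvalue, without bias, from noisy pointer readings. Fix a smooth, real, even function $\varphi$ supported in $[-\frac12,\frac12]$ with $\int\varphi^2=1$. Put $\varphi_k(q)=2^{k/2}\varphi(2^kq)$.

\begin{lemma}\label{lem:log}
Let $\lambda\le1/2$ and $m=\lceil\log_2(1/\lambda)\rceil$. There are an absolute constant $f_{\max}\ge1$ and smooth functions $f_k$ on $[\lambda-2^{-k-1},2]$, for $0\le k\le m$, such that $|f_k|\le f_{\max}$, $|f_k'|=O(2^k)$, and for all $p\in[\lambda,1]$
\begin{equation}\label{eq:unbiased}
\sum_{k=0}^m\int\varphi_k(q-p)^2f_k(q)\,dq=\ln\frac1p,\qquad
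\sum_{k=0}^m\int\varphi_k(q-p)^2f_k'(q)\,dq=-\frac1p .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu(s)=\int\varphi(q)^2e^{-sq}dq$, which is at least $1$ because $\varphi$ is even. Partition $(0,\infty)$ into $I_0=(0,2]$, $I_k=(2^k,2^{k+1}]$ for $0<k<m$, and $I_m=(2^m,\infty)$. Define
\[
f_k(q)=\int_{I_k}\left(\frac{e^{-sq}}{\mu(2^{-k}s)}-e^{-s}\right)\frac{ds}{s}.
\]
For $k<m$ we have $e^{-sq}\le e$ on the stated domain, and for $k=0$ the bracket is $O(s)$. For $k=m$ we have $q\ge2^{-m-1}$. The bounds on $f_k$ and $f_k'$ follow in each case.

Averaging against $\varphi_k(q-p)^2$ turns the bracket into $e^{-sp}-e^{-s}$. The first identity is therefore Frullani's integral $\int_0^\infty(e^{-sp}-e^{-s})\,ds/s=\ln(1/p)$. The second is its derivative in $p$.
\end{proof}

The factor $1/p$ in~\eqref{eq:unbiased} is exactly what keeps the last sum in~\eqref{eq:batch} bounded. This gives the upper bound in~\eqref{eq:main}.

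\begin{theorem}\label{thm:upper}
Let $0<\lambda,\epsilon\le1/2$. The entropy of a $\lambda$-gapped state, and the QIB objective of a $\lambda$-gapped instance, can each be computed within error $\epsilon$ with probability at least $2/3$ using
\[
O\left(\frac1{\lambda\sqrt\epsilon}+\frac{\log(1/\lambda)}{\epsilon}\right)
\]
queries, whatever the dimensions of the registers.
\end{theorem}
\begin{proof}
The claim for the objective follows from the claim for the entropy. Estimate each of the five entropies in~\eqref{eq:objective} within $\epsilon/3$, taking medians so that each fails with probability at most $1/15$.

For the entropy it suffices to treat an arbitrary finite set of inputs, with error $\epsilon/2$, success probability $3/4$, and a query bound independent of the set. Indeed, $O_\psi$ and $S(\rho)$ are uniformly continuous in $\psi$, so the circuit for a fine enough net of $\lambda$-gapped inputs works for all of them.

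\emph{One copy.} Let $n=m+1$. By Lemma~\ref{lem:log}, $S(\rho)/n\in[-f_{\max},f_{\max}]$. Given a guess $\hat s$ in this interval, put
\[
g_k=\frac{f_k-\hat s}{16f_{\max}},\qquad x=\frac{S(\rho)/n-\hat s}{16f_{\max}},
\]
so that $|g_k|\le1/8$ and $|x|\le1/8$. A copy consists of $\psi$, a scale $k$, a pointer $q$ and a qubit, in the state
\[
\alpha=\psi\otimes\frac1{\sqrt n}\sum_{k=0}^m\ket k\otimes\varphi_k\otimes\ket0 .
\]
Let $G=-i\partial_q$, so that $e^{-i\rho\otimes G}$ shifts the pointer by $p_j$ in the $j$th Schmidt term. Let $N$ be the Hermitian unitary that applies $g_k(q)\sigma_z+\sqrt{1-g_k(q)^2}\,\sigma_x$ to the qubit. We set $g_k=0$ outside the domain of $f_k$, where the shifted pointer vanishes. Define
\[
\phi_\pm=e^{i\rho\otimes G}\,\frac{I\pm iN}{\sqrt2}\,e^{-i\rho\otimes G}\alpha=\frac{\alpha\pm i\chi}{\sqrt2}.
\]
Here $\chi$ is a unit vector, and $\ip\alpha\chi=x$ by~\eqref{eq:unbiased}. With $\phi_*=(2\ket\alpha\bra\alpha-I)\phi_+$ we obtain
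\[
\ip{\phi_-}{\phi_*}=(1+ix)^2-ix=1+ix-x^2 .
\]

\emph{The protocol.} Use one control qubit to choose the sign and to switch on the final reflection in all $K$ copies. This prepares $(\ket0\phi_-^{\otimes K}+\ket1\phi_*^{\otimes K})/\sqrt2$. Measuring $\sigma_y$ on the control gives an outcome with mean $\operatorname{Im}(1+ix-x^2)^K$. The protocol uses $O_\psi$ three times per copy, and two pulses in total.

We bound the cost of the pulses by Lemma~\ref{lem:batch}, applied in each of the two orthogonal branches of the control. In the first pulse $\ip{v_j}{Gv_j}=0$. At the start of the second, the $k$th component of $v_j$ is $n^{-1/2}\varphi_k(q-p_j)\,u_k(q)$, where
\[
u_k=\frac{(1\pm ig_k)\ket0\pm i\sqrt{1-g_k^2}\,\ket1}{\sqrt2},\qquad \ip{u_k}{u_k'}=\pm\frac i2g_k',\qquad\|u_k'\|=O(2^k).
\]
Hence~\eqref{eq:unbiased} gives
\[
|\ip{v_j}{Gv_j}|=\frac1{2n}\left|\sum_k\int\varphi_k(q-p_j)^2g_k'(q)\,dq\right|\le\frac1{p_j}.
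\]
In both pulses $\|Gv_j\|^2=O(n^{-1}\sum_k4^k)=O(1/(n\lambda^2))$. The total cost is therefore
\begin{equation}\label{eq:cost}
O\left(K+\frac1\lambda\sqrt{\frac Kn}\right).
\end{equation}

\emph{Refining the guess.} Start from $\hat s=0$. Run stages $l=0,\dots,l_*$ with $K=2^l$, where $K_*=2^{l_*}$ is the least power of two that is at least $2nf_{\max}/\epsilon$. Suppose that a stage begins with $|x|\le1/(8K)$, as the first one does. The binomial expansion gives
\[
|\operatorname{Im}(1+ix-x^2)^K-Kx|\le2K^2x^2\le1/32 .
\]
Apply Lemma~\ref{lem:simulate} with $\eta=1/128$, which changes the mean outcome by at most $1/64$. As in robust phase estimation~\cite{kimmel}, repeat the circuit $O(l_*-l+1)$ times. The sample mean is then within $1/64$ of its expectation, except with probability $2^{l-l_*}/8$. This determines $x$ within $1/(16K)$. Correct $\hat s$ accordingly and clip it to $[-f_{\max},f_{\max}]$. The new $x$ satisfies the hypothesis of the next stage.

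With probability at least $3/4$ all stages succeed, and then $|S(\rho)-n\hat s|\le nf_{\max}/K_*\le\epsilon/2$. The cost~\eqref{eq:cost} grows geometrically with $l$, so the total number of queries is $O(K_*+\lambda^{-1}\sqrt{K_*/n})$. Substituting $K_*=O(n/\epsilon)$ proves the theorem.
\end{proof}

\section{Lower Bounds for QIB Objective}\label{sec:lower}

The second term of~\eqref{eq:main} has a short and standard proof. For the first term we construct states with an angle $\theta$ that changes the entropy, but that changes the acceptance probability of a $T$-query circuit at a rate of only $O(\lambda^2T^2)$.

\subsection{The hard instances}

Take a hexagon with vertices $1,\dots,6$, in which edge $\ell$ joins $\ell$ and $\ell+1$ modulo $6$. Write $\ell_+$ for the odd endpoint of edge $\ell$ and $\ell_-$ for the even one. Let $\omega=d^{-1/2}\sum_{k=1}^d\ket k\ket k$. For $V=(V_1,\dots,V_6)\in U(d)^6$ put
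\begin{equation}\label{eq:instance}
\mathcal V_\ell=V_{\ell_+}\otimes\overline{V}_{\ell_-},\qquad\Psi_\ell=\mathcal V_\ell\,\omega,\qquad
\psi_{\theta,V}=\frac1{\sqrt6}\sum_{\ell=1}^6e^{i\theta[\ell=1]}\ket{\ell_+}\ket{\ell_-}\otimes\Psi_\ell ,
\end{equation}
where $[\ell=1]$ is $1$ for the first edge and $0$ otherwise. The register $A$ consists of the odd label and the first copy of $\mathbb C^d$. The oracle is the self-inverse unitary $O_\psi$ of~\eqref{eq:reflection}.

Up to a change of basis, the state on $A$ is $\frac16(2I+\Delta_\theta)\otimes I/d$. Here $\Delta_\theta$ is the adjacency matrix of a triangle with phases $e^{\pm i\theta}$ on one edge. The eigenvalues of the state are therefore
\begin{equation}\label{eq:spectrum}
\frac1{3d}\left(1+\cos\frac{\theta+2\pi k}{3}\right),\qquad k=0,1,2,
\end{equation}
each with multiplicity $d$.

Fix $\theta$ and a unitary circuit with $1\le T\le d^2$ queries, and put
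\[
\delta=T/d^2 .
\]
We regard the state of the circuit, which is a function of $V$, as a unit vector in $L^2(U(d)^6)$ tensored with the workspace. All vectors below are polynomials in the entries of $V$ and $\overline V$, so no questions of domain arise.

A controlled query has the form $I-2JJ^\dagger$, where the isometry $J$ appends the control qubit and the query register in the state $\ket1(\ket0-\psi_{\theta,V})/\sqrt2$. Let $\phi_t$ and $\phi_t'$ be the states just before and just after query $t$, and let $\xi_t=J^\dagger\phi_t$.

\begin{lemma}\label{lem:query}
Let $W$ be a Hermitian operator on $L^2(U(d)^6)$, or the sum of such an operator and $-i\partial_\theta$. Query $t$ changes $\ip\phi{W\phi}$ by at most $4\|[W,J]\xi_t\|$, and the other gates do not change it.
\end{lemma}
\begin{proof}
The other gates commute with $W$. With $E=[W,J]$ we have $[W,JJ^\dagger]=EJ^\dagger-JE^\dagger$ and $J^\dagger\phi_t'=-\xi_t$. The change is therefore $-2\ip{\phi_t'}{[W,JJ^\dagger]\phi_t}=-2\ip{\phi_t'}{E\xi_t}-2\ip{E\xi_t}{\phi_t}$.
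\end{proof}

We will construct an operator $\Gamma$ that approximately counts the entangled pairs created on edge $1$. The operator $-i\partial_\theta$ counts them exactly, so $-i\partial_\theta-\Gamma$ will be almost conserved.

\subsection{Observables attached to cuts}

For a set $C$ of vertices, with complement $\bar C$, let
\[
\partial^+C=\{\ell:\ell_+\in C,\ \ell_-\notin C\},\qquad\partial^-C=\partial^+\bar C .
\]
Let $\pi_C$ be the representation of $U(d)$ on $L^2(U(d)^6)$ that multiplies every $V_v$ with $v\in C$ on the right by the same unitary. Call a vector \emph{invariant} if it is fixed by $\pi_{\{1,\dots,6\}}$. Every $\Psi_\ell$ is invariant, and hence so are $\phi_t$ and $\xi_t$.

We use the following standard facts~\cite{goodman}. The irreducible representations $\mathcal R_\nu$ of $U(d)$ are labelled by integer vectors $\nu_1\ge\dots\ge\nu_d$, and the dual has label $\nu^*_k=-\nu_{d+1-k}$. The product $\mathcal R_\nu\otimes\mathbb C^d$ is the direct sum of those $\mathcal R_{\nu+\mathbf e_k}$ whose labels are non-increasing. The quadratic Casimir operator acts on $\mathcal R_\nu$ as $\sum_k\nu_k(\nu_k+d+1-2k)$.

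Let $L^C_{kl}$ be the generator of $\pi_C$ corresponding to the matrix unit $E_{kl}$. On $L^2(U(d)^6)\otimes\mathbb C^d\otimes\mathbb C^d$ define the Hermitian operator
\[
x_C=\frac1d\sum_{k,l}L^C_{kl}\otimes E_{lk}\otimes I=\sum_{v\in C}x_v .
\]
By the Casimir formula, $x_C$ acts on $\mathcal R_{\nu+\mathbf e_k}\subset\mathcal R_\nu\otimes\mathbb C^d$ as the scalar
\[
u_k(\nu)=(\nu_k-k+1)/d .
\]
For a real function $g$, define $F^g$ on $\mathbb Z^d$ by $F^g(0)=0$ and $F^g(\nu+\mathbf e_k)-F^g(\nu)=g(u_k(\nu))$. Let $F^g_C$ act as $F^g(\nu)$ on the $\nu$-isotypic component of $\pi_C$. Finally, put $g^*(u)=-g(-1-u)$.

\begin{lemma}\label{lem:comm}
On invariant vectors $F^g_C=F^{g^*}_{\bar C}$. If $\xi$ is invariant and $\Omega=\xi\otimes\omega$, then
\[
\mathcal V_\ell^\dagger\,[F^g_C,\Psi_\ell]\,\xi=
\begin{cases}g(x_C)\,\Omega&\ell\in\partial^+C,\\ g^*(x_{\bar C})\,\Omega&\ell\in\partial^-C,\\0&\text{otherwise.}\end{cases}
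\]
\end{lemma}
\begin{proof}
On an invariant vector, a unitary acts through $\pi_C$ as its inverse acts through $\pi_{\bar C}$. The $\nu$-component for $C$ is thus the $\nu^*$-component for $\bar C$. Raising $\nu_k$ by one lowers $\nu^*_{d+1-k}$ by one, and this changes $F^g(\nu^*)$ by $-g(-1-u_k(\nu))$. Hence $F^g(\nu^*)=F^{g^*}(\nu)$, which proves the first claim.

If both endpoints of $\ell$ lie in $C$, or neither does, then $\Psi_\ell$ commutes with $\pi_C$. If $\ell\in\partial^+C$, conjugation by $\mathcal V_\ell$ turns $\pi_C$ into its tensor product with the defining representation on the first $\mathbb C^d$. So $\mathcal V_\ell^\dagger F^g_C\mathcal V_\ell-F^g_C$ acts on $\mathcal R_{\nu+\mathbf e_k}\subset\mathcal R_\nu\otimes\mathbb C^d$ as $g(u_k(\nu))$, and therefore equals $g(x_C)$. The case $\ell\in\partial^-C$ follows by passing to $\bar C$, since $\xi$ and $\Psi_\ell\xi$ are both invariant.
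\end{proof}

From now on $\Omega=\xi_t\otimes\omega$ for an arbitrary $t$. The next lemma, proved in Appendix~\ref{app:spectral}, says that a circuit cannot move much of the spectral measure of $x_C$ away from the points $0$ and $-1$.

\begin{lemma}\label{lem:spectral}
Let $w_{ab}(u)=u^{a+1}(u+1)^{b-1}/(1+|u|)^{a+b-1}$. Then $\ip\Omega{w_{ab}(x_C)\Omega}=O(\delta^2)$ in each of these cases:
\begin{enumerate}
\item $(a,b)=(3,3)$ and $C$ is arbitrary;
\item $(a,b)=(3,1)$ and $\partial^-C=\emptyset$;
\item $(a,b)=(1,3)$ and $\partial^+C=\emptyset$.
\end{enumerate}
\end{lemma}

These estimates relate the commutators for different cuts to one another. For a polynomial $p$, let $[p]$ be the function that equals $p$ on $[-2,1]$ and vanishes elsewhere. Note that $[p]^*=[p^*]$. We write $\approx$ between vectors whose difference has norm $O(\delta)$. The following lemma is proved in Appendix~\ref{app:edges}.

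\begin{lemma}\label{lem:edges}
There are vectors $s_1,\dots,s_6$, depending on $\Omega$ but not on $C$, such that for every $C$
\begin{align*}
[1](x_C)\,\Omega&\approx\Omega, & [u^2(u+1)](x_C)\,\Omega&\approx0,\\
[u^2](x_C)\,\Omega&\approx\sum_{\ell\in\partial^-C}s_\ell, & [u(u+1)](x_C)\,\Omega&\approx\sum_{\ell\in\partial^+C}s_\ell .
\end{align*}
\end{lemma}

\subsection{Query lower bounds}

We now combine five cuts so that the vectors $s_\ell$ cancel.

\begin{theorem}\label{thm:slope}
Let $P(\theta)$ be the acceptance probability of a $T$-query algorithm on the instance~\eqref{eq:instance}, averaged over Haar-random $V$. Then $|P'(\theta)|=O(T^2/d^2)$ for every $\theta$.
\end{theorem}
\begin{proof}
Differentiating the queries one at a time gives $|P'|=O(T)$, so we may assume $2T\le d^2$. Let
\[
f=[-u^2-2u^2(u+1)],\qquad g=[u(u+1)+u^2(u+1)] .
\]
Substitution gives $f^*=[1]+f$ and $g^*=[u^2(u+1)]$. Define
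\[
\Gamma=F^f_{\{2,3\}}+F^g_{\{1,3,6\}}-F^g_{\{1,3,4,6\}}-F^g_{\{3\}}+F^g_{\{3,4\}} .
\]
Consider any circuit with at most $2T$ queries. Lemmas~\ref{lem:comm} and~\ref{lem:edges} give the contribution of each term to $\mathcal V_\ell^\dagger[\Gamma,\Psi_\ell]\xi_t$, up to $O(T/d^2)$, as follows.
\[
\begin{array}{c|cc|ccc}
\text{term}&\partial^+C&\partial^-C&\ell=1&\ell=2&\ell=3\\\hline
F^f_{\{2,3\}}&\{3\}&\{1\}&\Omega-s_3&0&-s_1\\
F^g_{\{1,3,6\}}&\{1,2,3\}&\{5\}&\ s_1+s_2+s_3\ &\ s_1+s_2+s_3\ &\ s_1+s_2+s_3\\
-F^g_{\{1,3,4,6\}}&\{1,2\}&\{4,5\}&-s_1-s_2&-s_1-s_2&0\\
-F^g_{\{3\}}&\{2,3\}&\emptyset&0&-s_2-s_3&-s_2-s_3\\
F^g_{\{3,4\}}&\{2\}&\{4\}&0&s_2&0
\end{array}
\]
The last three columns sum to $\Omega$, $0$ and $0$. The edges $\ell=4,5,6$ contribute only through $g^*$, which gives $O(T/d^2)$. Hence $[\Gamma,\Psi_\ell]\xi_t\approx\Psi_\ell\xi_t$ for $\ell=1$, and $[\Gamma,\Psi_\ell]\xi_t\approx0$ for the other edges.

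It follows that $W=-i\partial_\theta-\Gamma$ satisfies $\|[W,J]\xi_t\|=O(T/d^2)$. The initial state $\phi_0$ is constant in $\theta$ and $V$, so $\Gamma\phi_0=W\phi_0=0$. By Lemma~\ref{lem:query}, the final state $\phi$ of the circuit obeys
\begin{equation}\label{eq:winding}
|\ip\phi{W\phi}|=O(T^2/d^2).
\end{equation}

Write the given algorithm as a unitary circuit $\mathcal A$ followed by the measurement of an observable $Z$, equal to $1$ on acceptance and $-1$ on rejection. Let $\chi=\mathcal A^\dagger Z\mathcal A\phi_0$, so that $\ip{\phi_0}\chi=2P(\theta)-1$. The two states
\[
\phi_\pm=\mathcal A^\dagger e^{\pm i\pi Z/4}\mathcal A\phi_0=(\phi_0\pm i\chi)/\sqrt2
\]
are each prepared with $2T$ queries. Moreover
\[
\ip{\phi_+}{W\phi_+}-\ip{\phi_-}{W\phi_-}=i\ip{\phi_0}{W\chi}=\partial_\theta\ip{\phi_0}\chi=2P'(\theta),
\]
and the claim follows from~\eqref{eq:winding}.
\end{proof}

\begin{theorem}\label{thm:lower}
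Let $0<\lambda,\epsilon\le1/200$. Computing the entropy of a $\lambda$-gapped state within error $\epsilon$ with probability $2/3$ requires
\[
\Omega\left(\frac1{\lambda\sqrt\epsilon}+\frac{\log(1/\lambda)}\epsilon\right)
\]
queries, already in dimension $O(1/\lambda)$. For every $\beta\in[0,1]$ the same bound holds for the QIB objective, even if the five states in~\eqref{eq:objective} have spectra in $\{0\}\cup[\lambda,1/2]$.
\end{theorem}
\begin{proof}
We prove the entropy bound in the wider range $\lambda\le1/25$, $\epsilon\le1/40$.

\emph{First term.} Take $d=\lfloor1/(23\lambda)\rfloor$. For $\theta\in[0,\pi/2]$ the eigenvalues~\eqref{eq:spectrum} lie in $[1/(23d),2/(3d)]$. The entropy is $\ln d+0.867\ldots$ at $\theta=0$ and $\ln d+0.800\ldots$ at $\theta=\pi/2$, and these differ by more than $1/20$.

Divide $[0,\pi/2]$ into $\lfloor1/(40\epsilon)\rfloor$ equal parts, each of length $O(\epsilon)$. The entropies at the two ends of some part differ by more than $2\epsilon$. Comparing the estimate with the average of these two values gives an algorithm whose acceptance probability changes by at least $1/3$ across that part. Theorem~\ref{thm:slope} gives $\epsilon T^2/d^2=\Omega(1)$.

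\emph{Second term.} This is the usual hybrid argument. Take $d=\lfloor1/(4\lambda)\rfloor\ge6$ and $\psi_\theta=\cos\theta\,\ket{d+1}\ket{d+1}+\sin\theta\,\omega$ with $\theta\in[\pi/6,\pi/4]$. The reduced state is $\lambda$-gapped, and
\[
dS/d\theta=\sin2\theta\,\ln(d\cot^2\theta)\ge\tfrac12\ln d .
\]
An estimator thus distinguishes two angles that are $5\epsilon/\ln d$ apart. Their oracles differ by $O(\epsilon/\ln d)$ in norm, so it makes $\Omega(\ln d/\epsilon)$ queries.

\emph{The objective.} Let $\psi$ be as in~\eqref{eq:schmidt}, with all $p_j\ge8\lambda$. Let $X$ be the direct sum of its two registers. One query and a controlled swap prepare
\[
\psi_{\rm sym}=\sum_j\sqrt{p_j/2}\,(a_j\otimes b_j+b_j\otimes a_j)\in X\otimes X .
\]
Its marginal $\rho_X$ has each $p_j/2$ as an eigenvalue twice, so $S(\rho_X)=S(\rho)+\ln2$. We use $\psi_{\rm sym}$ as the state of $RX$. It has the particular form $\sum_i\sqrt{\lambda_i}\,e_i\otimes e_i$ required in~\cite{catli}, with the $e_i$ ranging over $(a_j+b_j)/\sqrt2$ and $i(a_j-b_j)/\sqrt2$.

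Let $\Phi$ be the identity. For $\beta\ge1/3$ take $Y$ trivial, which gives $\mathcal L=2\beta S(\rho_X)$. For $\beta<1/3$ put $XY$ in the state $\psi_{\rm sym}$, which gives $\mathcal L=(4\beta-2)S(\rho_X)$. Finally, append an independent maximally mixed qubit to the output of $\Phi$, and another to $Y$. This leaves $\mathcal L$ unchanged and puts all five spectra in $\{0\}\cup[\lambda,1/2]$. The coefficient of $S(\rho_X)$ has magnitude at least $2/3$, so an estimate of $\mathcal L$ within $\epsilon$ determines $S(\rho)$ within $3\epsilon/2$.
\end{proof}

Fixing $\lambda$ and letting $\epsilon\to0$ shows that the bound stated in~\cite{catli} fails. The states used for the first term have dimension $D=3d$ and condition number below $16$. For these states the proof gives $\Omega(D/\sqrt\epsilon)$, which improves the first term of~\eqref{eq:wang}, by a factor of order $\log^2D$ at constant error.

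\section{Conclusion}\label{sec:conc}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the query complexity of the QIB objective under the spectral assumption of~\cite{catli}. The cost $1/\lambda$ of resolving the spectrum is multiplied by $1/\sqrt\epsilon$ rather than by $1/\epsilon$, and this factor cannot be reduced. The term $1/(\lambda\sqrt\epsilon)$ dominates until $\epsilon$ falls to about $\lambda^2\log^2(1/\lambda)$. Beyond that point the spectrum enters only logarithmically.

Several questions remain. Lemma~\ref{lem:simulate} specifies the gates between queries only through inner products, and the protocol holds $\Theta(\log(1/\lambda)/\epsilon)$ copies at once. We have not determined the gate count or the memory needed to reach~\eqref{eq:main}. The lower bound allows inverse and controlled queries, but our proof does not cover complex-conjugate queries, which are known to help for other problems~\cite{twz}. We have also treated only the value of the objective and not its gradient.

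\appendix

\section{Proof of Lemma~\ref{lem:simulate}}\label{app:simulate}

\begin{proof}
Unprimed and primed symbols refer to two inputs $\psi$ and $\psi'$. We write $O$ for $O_\psi$ tensored with an identity. For each step $\phi_{\rm in}\mapsto\phi_{\rm out}$ we construct a vector $v$, depending on the input, such that
\begin{equation}\label{eq:gram}
\ip{\phi_{\rm in}}{\phi_{\rm in}'}-\ip{\phi_{\rm out}}{\phi_{\rm out}'}=\ip v{v'}-\ip{Ov}{O'v'}
\end{equation}
for all pairs of inputs, with $\|v\|^2$ at most twice the cost of the step. For a fixed unitary take $v=0$. For an application of $O$ take $v=\phi_{\rm in}$.

For a pulse of cost $c$, put
\[
a(t)=\sqrt{c/2}\;\ket0\otimes\phi(t),\qquad b(t)=\frac i{\sqrt{2c}}\,\Xi(\psi\otimes\phi(t)).
\]
Since $\Xi$ is Hermitian and $(O-O')\ket0=\psi-\psi'$,
\begin{align*}
-\frac d{dt}\ip\phi{\phi'}&=-i\ip{\Xi(\psi\otimes\phi)}{(\psi-\psi')\otimes\phi'}-i\ip{(\psi-\psi')\otimes\phi}{\Xi(\psi'\otimes\phi')}\\
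&=2\ip b{(O-O')a'}-2\ip a{(O-O')b'} .
\end{align*}
Let $v(t)=(a+Ob)\oplus(b-Oa)$. Expanding with $O=O^\dagger=O^{-1}$ shows that the last line equals $\ip{v(t)}{v'(t)}-\ip{Ov(t)}{O'v'(t)}$. Also $\|v(t)\|^2=2\|a\|^2+2\|b\|^2\le2c$. The function $t\mapsto v(t)$, regarded as a square-integrable vector on $[0,1]$, therefore satisfies~\eqref{eq:gram}.

The direct sum over all steps gives~\eqref{eq:gram} for the whole protocol, with $\|v\|^2\le2c$ for the total cost $c$. There are finitely many inputs, so we may replace the workspace, and the tensor factor of $v$ on which $O$ acts trivially, by finite-dimensional subspaces. By~\eqref{eq:gram} there is a unitary $\mathcal S$, independent of the input, with
\[
\mathcal S(\phi_{\rm in}\oplus Ov)=\phi_{\rm out}\oplus v .
\]

Prepare $M^{-1/2}(\phi_{\rm in}\oplus\dots\oplus\phi_{\rm in}\oplus0)$, with $M$ copies of the known initial vector. For $k=1,\dots,M$, apply $O$ to the last summand, and then apply $\mathcal S$ to the $k$th and last summands. Had the last summand started as $v$, the result would have been exactly $M^{-1/2}(\phi_{\rm out}\oplus\dots\oplus\phi_{\rm out}\oplus v)$. The actual result is therefore within $2\|v\|/\sqrt M$ of $M^{-1/2}(\phi_{\rm out}\oplus\dots\oplus\phi_{\rm out}\oplus0)$. Perform the final measurement, compressed to the chosen subspace, in each of the first $M$ summands. Taking $M=O(c/\eta^2)$ proves the lemma.
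\end{proof}

\section{Proof of Lemma~\ref{lem:spectral}}\label{app:spectral}

We compare the spectral measure of $x_C$ with a non-negative observable of the form $F^g_C$, and then bound the growth of that observable.

\begin{proof}
Each entry of $\Psi_\ell$, or of its conjugate, lies in the trivial, defining or dual isotypic component of $\pi_C$. The vector $\xi_t$ has degree at most $2T$ in these entries. It therefore contains only labels with $\sum_k|\nu_k|\le2T$.

By Schur's lemma, $\bra\omega w(x_C)\ket\omega$ acts on the $\nu$-component as $\int w\,dm_\nu$, for any function $w$. Here $m_\nu$ is the probability measure that gives the point $u_k=u_k(\nu)$ the mass
\[
\frac{\dim\mathcal R_{\nu+\mathbf e_k}}{d\dim\mathcal R_\nu}=\frac1d\prod_{l\ne k}\frac{u_k-u_l+1/d}{u_k-u_l},
\]
where we used the Weyl dimension formula. This is a Perelomov--Popov measure; see~\cite{bufetov}.

Let $\varrho_\nu$ be the indicator of the union of the intervals $(u_k-1/d,u_k]$. These intervals are disjoint, and $\varrho_0$ is the indicator of $(-1,0]$. Partial fractions give the standard identity
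\begin{equation}\label{eq:krein}
1+\int\frac{dm_\nu(u)}{z-u}=\prod_k\frac{z-u_k+1/d}{z-u_k}=\frac{z+1}z\,e^{\eta(z)},\qquad\eta(z)=\int\frac{\varrho_\nu(u)-\varrho_0(u)}{z-u}\,du .
\end{equation}
The $k$th interval has length $1/d$ and has moved a distance $|\nu_k|/d$. Hence $|\eta(z)|\le2\delta/|\operatorname{Im}z|^2$.

\emph{The observable.} For $s\ge1$ let
\[
h_s(u)=\frac{u^a(u+1)^b}{\big((u+\frac12)^2+s^2\big)^{(a+b)/2}},\qquad w_s(u)=\frac u{u+1}h_s(u).
\]
Both are rational functions, bounded at infinity, with poles only at $-\frac12\pm is$. Let $\gamma_s$ consist of the two circles of radius $s/2$ about these poles. For any such function $f$ and real $u$, Cauchy's formula reads $f(u)=f(\infty)-\frac1{2\pi i}\oint_{\gamma_s}\frac{f(z)}{z-u}dz$. Apply it to $w_s$ and integrate against $m_\nu-m_0$. Apply it to $h_s$ and integrate against $\varrho_\nu-\varrho_0$. Since $m_0$ is the point mass at $0$ and $w_s(0)=0$, equation~\eqref{eq:krein} yields
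\[
\int w_s\,dm_\nu-\int h_s(\varrho_\nu-\varrho_0)\,du=-\frac1{2\pi i}\oint_{\gamma_s}h_s(z)\big(e^{\eta(z)}-1-\eta(z)\big)dz=O(\delta^2/s^3).
\]
The last step uses $|h_s|=O(1)$ and $|\eta|\le8\delta/s^2$ on $\gamma_s$.

Put $h=\int_1^\infty h_s\,ds$ and $w=\int_1^\infty w_s\,ds$. Integrating over $s$ gives
\begin{equation}\label{eq:potential}
\int w\,dm_\nu=H(\nu)+O(\delta^2),\qquad H(\nu)=\int h(\varrho_\nu-\varrho_0)\,du .
\end{equation}
Since $a$ and $b$ are odd, $h\le0$ on $[-1,0]$ and $h\ge0$ elsewhere. The difference $\varrho_\nu-\varrho_0$ has the same signs, so $H(\nu)\ge0$.

Write $h=u^a(u+1)^b\kappa(u)$. The defining integral shows that $\kappa=\Theta((1+|u|)^{1-a-b})$, and that its $k$th derivative is $O((1+|u|)^{1-a-b-k})$ for $k\le3$. Thus $w=\Theta(w_{ab})$ and $h'''$ is bounded. When $a=3$ we also have
\begin{equation}\label{eq:hprime}
|h'(u)|=O\left(\frac{u^2|u+1|^{b-1}}{(1+|u|)^{b+1}}\right),\qquad\text{and so}\qquad h'^2=O(w).
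\end{equation}

\emph{Growth of the observable.} Raising $\nu_k$ by one moves one interval by $1/d$. Hence $H=F^g$ with
\[
g(u)=\int_0^{1/d}\big(h(u+s)-h(u-s)\big)ds=\frac{h'(u)}{d^2}+O(d^{-4}).
\]
Write $H_C=F^g_C$. If there is an edge $\ell\in\partial^+C$, then $a=3$. Lemma~\ref{lem:comm}, equations~\eqref{eq:potential} and~\eqref{eq:hprime}, and the inequality $d^{-2}\le\delta$ give
\begin{equation}\label{eq:growth}
\|[H_C,\Psi_\ell]\xi_t\|=O\left(d^{-2}\sqrt{\ip{\xi_t}{H_C\xi_t}+\delta^2}\right).
\end{equation}
If there is an edge $\ell\in\partial^-C$, then $b=3$. The substitution $u\mapsto-1-u$ exchanges $a$ and $b$ in $h$, so $g^*$ is the function $g$ built from $(b,a)$. By Lemma~\ref{lem:comm}, the same argument applied to $\bar C$ gives~\eqref{eq:growth} again. The remaining edges commute with $H_C$. Therefore~\eqref{eq:growth} also bounds $\|[H_C,J]\xi_t\|$.

Let $M=\max_t\ip{\xi_t}{H_C\xi_t}$ and $N=\max_t\|[H_C,J]\xi_t\|$, so that $N=O(d^{-2}\sqrt{M+\delta^2})$. The expectation of $H_C$ starts at zero. By Lemma~\ref{lem:query} it is at most $4TN$ in every $\phi_t$ and $\phi_t'$. Since $H_C\ge0$ and $J\xi_t=(\phi_t-\phi_t')/2$, the same bound holds for $J\xi_t$. Consequently
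\[
\ip{\xi_t}{H_C\xi_t}=\ip{J\xi_t}{H_CJ\xi_t}-\ip{J\xi_t}{[H_C,J]\xi_t}\le(4T+1)N .
\]
Thus $M=O(\delta\sqrt{M+\delta^2})$, which forces $M=O(\delta^2)$. The lemma now follows from~\eqref{eq:potential}.
\end{proof}

\section{Proof of Lemma~\ref{lem:edges}}\label{app:edges}

The operator $x_C^2$ is a quadratic polynomial in the indicator of $C$, but its truncation to $[-2,1]$ is not. We first show that the truncation can be done one vertex at a time, which restores this structure.

\begin{proof}
The estimates for $[1]$ and $[u^2(u+1)]$ follow directly from the first case of Lemma~\ref{lem:spectral}.

\emph{Truncating each vertex.} Let
\[
\tau(u)=u-\frac{u^5(u+1)^2}{1+u^6},\qquad r(u)=|u-\tau(u)|,\qquad\tilde x_C=\sum_{v\in C}\tau(x_v).
\]
The rational function $\tau$ is bounded on the real line and has simple non-real poles. In particular $\|\tilde x_C\|=O(1)$. We claim that
\begin{equation}\label{eq:truncate}
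[u^k](x_C)\,\Omega\approx\tilde x_C^{\,k}\,\Omega\qquad(k=0,1,2).
\end{equation}
Define the seminorm $\|\zeta\|_r^2=\sum_{v\in C}\ip\zeta{r(x_v)\zeta}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:form}
|\ip{\zeta'}{(x_C-\tilde x_C)\zeta}|\le\|\zeta'\|_r\|\zeta\|_r .
\end{equation}
Since $r=O(w_{33})$, Lemma~\ref{lem:spectral} for single vertices gives $\|\Omega\|_r=O(\delta)$.

To control this seminorm on other vectors, we move operators to the second copy of $\mathbb C^d$. Let
\[
y_C=\frac1d\sum_{k,l}L^C_{kl}\otimes I\otimes E_{kl},\qquad
z_C=y_C+\ket\omega\bra\omega-I=\frac1d\sum_{k,l}\big(L^C_{kl}\otimes I+I\otimes E_{kl}\big)\otimes E_{kl}-I .
\]
Both are Hermitian, and $x_C\Omega=y_C\Omega=z_C\Omega$. For $v\in C$ the operator $x_v$ commutes with every $L^C_{kl}\otimes I+I\otimes E_{kl}$, and hence with $z_C$. For any bounded function $f$ it follows that $f(x_C)\Omega=f(z_C)\Omega$, and that
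\begin{equation}\label{eq:regular}
\|f(x_C)\Omega\|_r\le\|f\|_\infty\|\Omega\|_r,\qquad\|\tilde x_Cf(x_C)\Omega\|_r\le\|f\|_\infty\|\tilde x_C\Omega\|_r .
\end{equation}

Next we show that $\|\tilde x_C\Omega\|_r=O(\delta)$. It is enough to bound $\|r(x_{v'})^{1/2}\tau(x_v)\Omega\|$ for all $v,v'$, and the case $v=v'$ is immediate. For non-real $c$, the vector $\zeta=(c-x_v)^{-1}\Omega=(c-z_v)^{-1}\Omega$ satisfies $(c+1-y_v)\zeta=\Omega+\ket\omega\bra\omega\zeta$. Therefore
\[
\zeta=(c+1-y_v)^{-1}\big(I+\bra\omega(c-x_v)^{-1}\ket\omega\big)\Omega .
\]
Expanding $\tau$ in partial fractions gives $\tau(x_v)\Omega=B_v\Omega$ with $\|B_v\|=O(1)$. The operator $B_v$ acts only on the variable $V_v$ and on the second $\mathbb C^d$. It thus commutes with $x_{v'}$ for $v'\ne v$, which gives the required bound.

Now let $\zeta_k=[u^k](x_C)\Omega$ and
\[
\Delta_k=\zeta_{k+1}-\tilde x_C\zeta_k=(x_C-\tilde x_C)\zeta_k .
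\]
By~\eqref{eq:regular} and the first expression for $\Delta_k$, both $\|\zeta_k\|_r$ and $\|\Delta_k\|_r$ are $O(\delta)$ for $k=0,1$. By~\eqref{eq:form} and the second expression, $\|\Delta_k\|^2\le\|\Delta_k\|_r\|\zeta_k\|_r=O(\delta^2)$. Together with $\zeta_0\approx\Omega$ and $\|\tilde x_C\|=O(1)$, this proves~\eqref{eq:truncate}.

\emph{The edge vectors.} Define
\[
s_\ell=-\big(\tau(x_{\ell_+})\tau(x_{\ell_-})+\tau(x_{\ell_-})\tau(x_{\ell_+})\big)\Omega .
\]
Let $n_v$ be $1$ if $v\in C$ and $0$ otherwise. Expanding the square gives
\begin{equation}\label{eq:expand}
\tilde x_C^{\,2}\,\Omega=\sum_\ell n_{\ell_-}(1-n_{\ell_+})s_\ell+\sum_Q c_Q\prod_{v\in Q}n_v .
\end{equation}
Here $Q$ runs over single vertices and pairs of non-adjacent vertices, and the vectors $c_Q$ do not depend on $C$. The first sum equals $\sum_{\ell\in\partial^-C}s_\ell$.

Call $C$ \emph{closed} if $\partial^-C=\emptyset$, that is, if it contains the neighbours of all its even vertices. For closed $C$ the first sum in~\eqref{eq:expand} vanishes. The left side then has norm $O(\delta)$, by~\eqref{eq:truncate} and the second case of Lemma~\ref{lem:spectral}.

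Let $Q^\uparrow$ be the smallest closed set containing $Q$. Deleting the neighbours of its even vertices recovers $Q$, so the map $Q\mapsto Q^\uparrow$ is injective. At $C=Q^\uparrow$ the monomial of $Q'$ equals $1$ exactly when $Q'^\uparrow\subseteq Q^\uparrow$. Evaluating~\eqref{eq:expand} at the sets $Q^\uparrow$ thus gives a unitriangular linear system of fixed size, and so every $c_Q\approx0$. With~\eqref{eq:truncate}, this proves the estimate for $[u^2]$.

Finally, $\tilde x_C\Omega$ is linear in the $n_v$. Hence $(\tilde x_C^{\,2}+\tilde x_C)\Omega$ has an expansion like~\eqref{eq:expand} whose first sum is $\sum_\ell n_{\ell_+}(1-n_{\ell_-})s_\ell$, with the same vectors $s_\ell$. Repeat the argument with odd and even vertices exchanged, using the third case of Lemma~\ref{lem:spectral}. This proves the estimate for $[u(u+1)]$.
\end{proof}

\end{document}
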